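# Nonlinear Baselines for Safe Online LQR in High Dimensions: Truncation Is Intractable, and a Margin Suffices

Claude

*Autonomous unpublished manuscript*

## Abstract

Schiffer and Janson proposed evaluating safe learning in the Linear Quadratic Regulator against nonlinear baselines, obtained by truncating controllers at the boundary of the safe region. They proved regret bounds in one dimension and asked about higher dimensions and about the baseline of all safe controllers. We show that in high dimensions the computational difficulty is governed by the safety margin, and hardly at all by which of these baselines is used.

First, assuming subexponentially secure obfuscation and one-way functions, no efficient algorithm has sublinear regret against truncated *linear* controllers. This holds with known dynamics, standard Gaussian noise, identity costs and a cube as the safe region, even when the learner may use any controller. With bounded noise, no polynomial approximation factor is possible.

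Second, we show unconditionally that once the constraints are widened by a fraction $\epsilon$, every safe controller is matched by a polynomial controller of degree $1/\epsilon$ times a logarithm. This gives $\tilde O(\sqrt T)$ regret against *all* safe controllers, with unknown dynamics, in quasi-polynomial time for each fixed $\epsilon$.

## 1 Introduction

### 1.1 Background and Motivation

In the unconstrained Linear Quadratic Regulator (LQR) the optimal controller is linear, and $\tilde O(\sqrt T)$ regret against it is achievable in polynomial time (Mania et al., 2019). When the position must stay in a safe region, the optimal controller is nonlinear, and the best safe linear controller can be much worse. Even so, the multivariate regret bounds for safe LQR use linear baselines (Li et al., 2021; Hutchinson et al., 2026).

Schiffer and Janson (2024) offered a remedy: take any class of controllers and make each member safe by truncating its unsafe controls. They obtained regret bounds for such baselines in one dimension, and later treated the basic example of truncated linear controllers (Schiffer and Janson, 2025). They predicted that much of the theory extends to higher dimensions, and they left the baseline of all safe controllers open.

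Their algorithms repeatedly optimize over the baseline class. In one dimension this is a search over a single number. In $n$ dimensions, it determines whether the approach can be used at all.

### 1.2 Setting and Motivation

We ask which baselines an *efficient* safe algorithm can compete with when the dimension is large.

Showing that the best truncated linear controller is hard to find would not answer this. Optimizing over safe linear controllers is already nonconvex, and the standard solution is to optimize over a larger convex class of disturbance-feedback controllers (Goulart et al., 2006). One could hope for a similar relaxation that contains the truncated linear controllers. A meaningful lower bound must therefore let the learner use any controller.

We also study the role of a *margin*: the learner's constraints may be slightly wider than those imposed on the baseline.

### 1.3 Our Contribution

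Below, $\Lambda$ bounds the dimension and the numerical parameters of the problem.

| | Baseline | Margin | Regret | Time |
|---|---|---|---|---|
| Li et al. (2021) | Safe linear | $0$ | $\tilde O(T^{2/3})$ | Polynomial |
| Schiffer and Janson (2025), $n=1$ | Truncated linear | $0$ | $\tilde O(\sqrt T)$ | Not studied |
| Theorem 1 | Truncated linear | $1/\mathrm{poly}(\Lambda)$ | At least $T$ | Up to $\exp(\Lambda^c)$ |
| Theorem 4 | All safe controllers | $\epsilon$ | $\tilde O(\sqrt T)$ | $\exp(O(\epsilon^{-1}\log^2(\Lambda T)))$ |

Theorem 1 shows, under a cryptographic assumption, that the hoped-for relaxation does not exist. We construct linear systems in which a gain matrix acts as a secret key. Truncating that gain controls the system well, but no efficient algorithm given the whole system can match it. Theorem 2 shows that with bounded noise the cost gap exceeds any polynomial in $n$. If control constraints are added, safety itself becomes unattainable without the key.

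Theorem 3 shows that a convex relaxation does exist once there is a margin. Polynomial disturbance feedback of logarithmic degree matches every safe controller. The degree does not depend on the dynamics or the costs, and the result covers underactuated systems and control constraints. Theorem 4 turns this into a learning algorithm.

### 1.4 Related Work

**Safe LQR.** Dean et al. (2019) and Li et al. (2021) study multivariate systems with bounded noise and linear baselines. Hutchinson et al. (2026) obtain $\tilde O(\sqrt T)$ regret under chance constraints, again against linear controllers. Saligrama (2026) shows that safety can force linear regret by limiting the information available. Our lower bound is purely computational, since the dynamics are given.

**Complexity of control.** Blondel and Tsitsiklis (1997) prove hardness of finding controllers of a prescribed form. Dyer and Stougie (2006) and Hanasusanto et al. (2016) prove hardness of stochastic programming at high accuracy or with decision-dependent noise. Hardness of matching the overall optimum does not imply Theorem 1, because the optimum may be too complicated to represent. Kane et al. (2022) give a computational lower bound for reinforcement learning with linear value functions and combinatorial dynamics.

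On the algorithmic side, Beck et al. (2023) avoid the curse of dimensionality for a finite action set and a fixed discount. Zhang and Jaillet (2025) do so for convex multistage problems at fixed per-stage accuracy. Polynomial policies were proposed by Bertsimas et al. (2011) and Bampou and Kuhn (2011). We know of no earlier degree bound like Theorem 3.

**Borrowed techniques.** Using cryptography against learners with unrestricted hypotheses goes back to Kearns and Valiant (1994). Bitansky et al. (2015) derived hardness of equilibria from obfuscation. Our lower bound also draws on:

- games against nature (Papadimitriou, 1985);
- the sumcheck protocol (Lund et al., 1992), its masked version (Ben-Sasson et al., 2017), and backward verification of circuits (Goldwasser et al., 2015);
- puncturing (Sahai and Waters, 2014), with one hybrid per input (Canetti et al., 2015);
- computation by saturated linear maps (Siegelmann and Sontag, 1995).

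Our upper bound uses the noise operator to obtain low-degree approximations, as in learning theory (Klivans et al., 2008).

## 2 Preliminaries

### 2.1 Outline of Preliminaries

Sections 2.2–2.4 give a multivariate version of the model of Schiffer and Janson (2024). Section 2.5 defines regret and running time.

### 2.2 Problem Dynamics

Positions and controls lie in $\mathbb R^n$. Starting from $x_0=0$,
$$x_{t+1}=A^*x_t+B^*u_t+w_t,\qquad \mathrm{Cost}=\sum_{t=0}^{T-1}\big(x_{t+1}^\top Qx_{t+1}+u_t^\top Ru_t\big),$$
where $Q,R\succ0$ and $T\ge3$. Write $\theta^*=(A^*,B^*)$.

All noise coordinates are independent. They are either standard normal (*Gaussian noise*) or uniform on $\{-1,1\}$ (*sign noise*). Controllers may be randomized and may use the whole history.

### 2.3 Constraints

The constraints apply to the expected position $y_t=A^*x_t+B^*u_t$. For a matrix $\Delta$ and vectors $D_{\rm L}<0<D_{\rm U}$, let
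$$S_\epsilon=\{y:\ D_{\rm L}-\epsilon(D_{\rm U}-D_{\rm L})\le\Delta y\le D_{\rm U}+\epsilon(D_{\rm U}-D_{\rm L})\},\qquad S=S_0 .$$

**Definition 1.** A trajectory is *$\epsilon$-safe* if $y_t\in S_\epsilon$ for all $t<T$. It is *safe* if it is $0$-safe.

### 2.4 Initial Uncertainty Assumptions

Let $\mathbb B(r)$ be the Euclidean ball of radius $r$ about the origin.

**Assumption 1 (Size).** A known $\Lambda\ge2$ bounds $n$, the number of constraints, and the operator norms of $A^*,B^*,(B^*)^{-1},Q^{\pm1},R^{\pm1}$. Also $\mathbb B(1/\Lambda)\subseteq S\subseteq S_1\subseteq\mathbb B(\Lambda)$.

**Assumption 2 (Initial controller).** Let $\bar w=\sqrt n+\sqrt{8\log T}$. A known controller $C^{\rm init}$ satisfies $A^*x+B^*(C^{\rm init}(x)+v)\in S$ whenever $x\in S+\mathbb B(\bar w)$ and $v\in\mathbb B(1/(\Lambda\log T))$.

### 2.5 Problem Statement

A *baseline* $\mathcal C$ is a class of controllers that are safe with probability one. The regret of an algorithm is its realized cost minus $\inf_{C\in\mathcal C}\mathbb E\,\mathrm{Cost}(C)$. We seek algorithms that are $\epsilon$-safe and have low regret with high probability.

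In lower bounds, an algorithm is a randomized Boolean circuit that reads binary digits of the positions as they arrive and outputs rational controls. Its running time is its size. This covers ordinary programs with polynomial overhead. In the upper bound, we count real arithmetic operations, random samples, projections onto polytopes, and calls to $C^{\rm init}$.

### 2.6 Notation

We write $|\cdot|$ for the Euclidean norm and $a_\pm=\max(\pm a,0)$. The map $\mathrm{clip}_D$ projects each coordinate onto $[-D,D]$, and $\mathrm{clip}=\mathrm{clip}_1$.

## 3 Theoretical Results

### 3.1 Baselines and the Hardness Assumption

Call an instance *simple* if $Q=R=I$, $S=[-D,D]^n$, $A^*$ is nilpotent, $B^*$ is positive diagonal, and all data are ratios of integers of magnitude at most $\Lambda$. The *truncated linear controller* with gain $K$ is
$$C_K(x)=(B^*)^{-1}\big[\mathrm{clip}_D\big((A^*+B^*K)x\big)-A^*x\big].$$
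This applies the scalar truncation of Schiffer and Janson to each coordinate, so it is the safe control nearest to $Kx$. (Their appendix sketches a different multivariate rule, which falls back on the smallest safe control.)

Some complexity assumption is unavoidable in Theorem 1, because an NP oracle could recover our secret gain.

**Assumption 3 (Cryptography).** There is $\alpha\in(0,1)$ such that, for all large $\lambda$, the following hold against circuits of size $2^{\lambda^\alpha}$.

1. *One-way function.* Some polynomial-time function cannot be inverted on a random $\lambda$-bit input with probability above $2^{-\lambda^\alpha}$.
2. *Indistinguishability obfuscation.* A randomized polynomial-time algorithm $\mathcal O$, with security parameter $\lambda$, maps each circuit to a circuit computing the same function. If two circuits of equal size $\mathrm{poly}(\lambda)$ compute the same function, their images cannot be distinguished with advantage above $2^{-\lambda^\alpha}$.

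Jain et al. (2021) construct obfuscation from subexponential versions of well-studied assumptions. To rule out polynomial-time learners, our proof needs the stated advantages only against circuits of polynomial size.

### 3.2 Theorems

**Theorem 1 (Truncation is intractable).** Suppose Assumption 3 holds, with either Gaussian or sign noise. There are constants $c,C>0$ and a sampler that, given $N$, outputs in time $\mathrm{poly}(N)$ a simple instance with $\Lambda\le N^C$ and a gain $K$, such that the following holds.

For all large $N$ and all $T\ge N^C$, every algorithm that receives the instance, including $\theta^*$, and runs in time $2^{N^c}$ satisfies
$$\mathbb P\big(\text{the trajectory is }N^{-C}\text{-safe and }\mathrm{Cost}<\mathbb E\,\mathrm{Cost}(C_K)+T\big)\le 1/N .$$
The probability includes the draw of the instance.

Take $T$ to be a large power of $N$. It follows that for no $b>0$ can a polynomial-time algorithm be safe with regret $\mathrm{poly}(\Lambda)T^{1-b}$ against truncated linear controllers, even with probability $1/2$.

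These instances have none of the usual obstacles to learning. The controller $-(B^*)^{-1}A^*x$ satisfies Assumption 2. Under $C_K$, the initial position is forgotten exactly within $n$ steps.

**Theorem 2 (Approximation and control constraints).** For sign noise and any $a>0$, the sampler in Theorem 1 can be chosen so that $C_K$ always satisfies $\|u_t\|_\infty\le2nD$, and the following holds. With probability at least $1-1/N$, an algorithm as in Theorem 1 either fails to be $N^{-C}$-safe or has both
$$\mathrm{Cost}>n^a\,\mathbb E\,\mathrm{Cost}(C_K)\qquad\text{and}\qquad\max_t\|u_t\|_\infty>n^a\cdot2nD .$$

With the same noise and known dynamics, a quadratic program of polynomial size matches every safe *linear* controller, with or without control constraints (Goulart et al., 2006). Truncation alone therefore separates a tractable baseline from an intractable one.

The next result needs none of Assumptions 1–3, and it allows any number of controls.

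**Theorem 3 (Low degree suffices).** Consider any linear system with Gaussian or sign noise and any $Q,R\succeq0$. At each time, impose $\ell$ two-sided linear constraints on $(x_t,u_t)$. Suppose a controller with square-integrable controls satisfies them almost surely. For $\epsilon,\delta\in(0,1)$, let
$$d=\Big\lceil\frac2\epsilon\log\frac{\ell T}{\epsilon^2\delta}\Big\rceil .$$
Then there is a controller with no greater expected cost in which each $u_t$ is a polynomial of degree at most $d$ in $w_0,\dots,w_{t-1}$. With probability at least $1-\delta$, it never exceeds any constraint by more than $\epsilon$ times that constraint's width.

**Theorem 4 (All safe controllers, with a margin).** Suppose the noise is Gaussian, $\theta^*$ is unknown, and Assumptions 1 and 2 hold. For every $\epsilon\in(0,1]$, with probability $1-O(T^{-2})$, Algorithm 1 is $\epsilon$-safe and has regret at most
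$$(\Lambda\log T/\epsilon)^{C}\sqrt T$$
against all safe controllers. Its running time is at most $\exp\big(C\epsilon^{-1}\log^2(\Lambda T)\big)$. Here $C$ is an absolute constant.

If $S_\epsilon$ is regarded as the true safe region, the algorithm is exactly safe and competes with every controller that keeps a margin.

Together, Theorems 1 and 4 locate the complexity of every baseline between truncated linear controllers and all safe controllers. With $\Lambda$ and $T$ suitable polynomials in $1/\epsilon$, the guarantee of Theorem 4 takes time $\exp(\epsilon^{-\Theta(1)})$ for each of them.

## 4 Proof Sketches of Main Results

### 4.1 Proof Sketch of Theorems 1 and 2

The full proof is in Appendix A.

**A game inside the regulator.** The constraint clips a strongly amplified noise coordinate to its sign, which produces a fair coin. The controller stores messages in the position before seeing each coin. Altering a stored value is expensive. At the end, the system applies linear checks, and a failed check forces a large control.

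**Soundness despite convexity.** The controller can store a mixture of messages, so we cannot simply ask it to write down a secret. We instead run sumcheck. If the initial claim is false, the mass on wrong messages survives from round to round and is eventually charged.

**An efficient honest player.** The sumcheck prover normally computes exponentially large sums, which a truncated linear controller cannot do. We use a pseudorandom function whose partial sums are easy to compute from a key, and we publish only its obfuscation. The gain $K$ contains the key and uses truncation to evaluate logic gates.

**Why the key is needed.** The published circuit is indistinguishable from a masked sumcheck instance for any uniquely satisfiable formula. For an unsatisfiable formula, every controller is costly. An efficient learner with low cost would therefore decide satisfiability.

### 4.2 Proof Sketch of Theorems 3 and 4

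The full proofs are in Appendices B and C.

**Smoothing a controller.** Let $\mathsf T_\varrho$ be the noise operator, which multiplies the degree-$j$ part of a function of the noise by $\varrho^j$. For $\zeta>0$, define
$$\mathcal Ng=(1+\zeta)\mathsf T_\varrho g-\zeta\,\mathbb Eg,\qquad\varrho=\frac1{1+\zeta}.\tag{1}$$
This operator fixes affine functions, so it maps trajectories of a linear system to trajectories of the same system. It shrinks higher degrees geometrically, so it cannot increase a quadratic cost, and its output is close to a polynomial. Since $\mathsf T_\varrho$ is an average, $\mathcal N$ moves each constraint boundary by at most $\zeta$ times the constraint's width.

**The algorithm.** Describe a policy by its expected positions $y=(y_t)_{t<T}$, with $y_t$ a function of $w_0,\dots,w_{t-1}$. Put $\|y\|^2=\sum_t\mathbb E|y_t|^2$. Let $\Phi_\theta(y)$ be the expected cost when $x_{t+1}=y_t+w_t$ and $u_t=B^{-1}(y_t-Ax_t)$.

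For sufficiently large absolute constants $C_0$ and then $C_0'$, set
$$\zeta=\epsilon/4,\quad H=\lceil\Lambda^{C_0}\log T\rceil,\quad M=\Lambda^{C_0}T,\quad d=\lceil C_0'\epsilon^{-1}\log(\Lambda T)\rceil .$$
Let $\mathcal V$ consist of the policies $p$ with $\|p\|\le\Lambda\sqrt T$ for which $p_t$ is a polynomial of degree at most $d$ in the last $H$ noise vectors. Let $\Pi$ be pointwise projection onto $S_\zeta$. Finally, define
$$z_t=(x_t,u_t),\qquad V_t=I+\sum_{s<t}z_sz_s^\top,\qquad\hat\theta_t=(\hat A_t,\hat B_t)=\sum_{s<t}x_{s+1}z_s^\top V_t^{-1}.$$

> **Algorithm 1: Safe LQR with smoothed, truncated polynomials**
>
> 1. For $t<T_0=\lceil\sqrt T\rceil$, use $u_t=C^{\rm init}(x_t)+\nu\phi_t$, where $\phi_t$ is uniform on $\{\pm1\}^n$ and $\nu=1/(\sqrt n\Lambda\log T)$. Set $\hat w_t=0$.
> 2. By stochastic gradient descent, find $\hat p\in\mathcal V$ minimizing $\Phi_{\hat\theta_{T_0}}(p)+M\|p-\Pi p\|^2$ to within $1$. Define $\tilde y=\mathcal N\Pi\hat p$.
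> 3. For $t\ge T_0$:
>    - compute $\hat y_t\approx\tilde y_t(\hat w)$, using $T^6$ samples for each average in (1);
>    - use $u_t=\hat B_t^{-1}(\hat y_t-\hat A_tx_t)$;
>    - record $\hat w_t=x_{t+1}-\hat y_t$.

**Sources of regret.** The warm-up costs $\tilde O(\sqrt T)$. Planning with the estimated model costs $T$ times the squared estimation error, which is also $\tilde O(\sqrt T)$. The smoothing in Step 2 makes the policy Lipschitz, so execution errors are bounded by the cumulative prediction error of least squares.

## 5 Discussion

Theorem 1 does not contradict the regret rates predicted by Schiffer and Janson. It shows that their optimization step can be neither implemented efficiently nor bypassed in general. An efficient multivariate theory needs a margin or further structure.

Our hard instances are engineered and badly conditioned, although only polynomially so. For Gaussian noise their cost gap is additive, and we obtain a multiplicative gap only for sign noise. We do not know whether obfuscation can be replaced by a weaker assumption.

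Theorem 4 is a complexity result, and its algorithm is not practical as stated. We leave open whether polynomial time is possible for every fixed margin. It would also be useful to extend Theorem 4 to the underactuated systems and control constraints covered by Theorem 3.

## References

- Abbasi-Yadkori, Pál, Szepesvári (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.
- Bampou, Kuhn (2011). Scenario-free stochastic programming with polynomial decision rules. *CDC*.
- Beck, Jentzen, Kleinberg, Kruse (2023). Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems. arXiv:2303.03390.
- Ben-Sasson, Chiesa, Forbes, Gabizon, Riabzev, Spooner (2017). Zero knowledge protocols from succinct constraint detection. *TCC*.
- Bertsimas, Iancu, Parrilo (2011). A hierarchy of near-optimal policies for multistage adaptive optimization. *IEEE TAC*.
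- Bitansky, Paneth, Rosen (2015). On the cryptographic hardness of finding a Nash equilibrium. *FOCS*.
- Blondel, Tsitsiklis (1997). NP-hardness of some linear control design problems. *SIAM J. Control Optim.*
- Boneh, Waters (2013). Constrained pseudorandom functions and their applications. *ASIACRYPT*.
- Canetti, Lin, Tessaro, Vaikuntanathan (2015). Obfuscation of probabilistic circuits and applications. *TCC*.
- Dean, Tu, Matni, Recht (2019). Safely learning to control the constrained linear quadratic regulator. *ACC*.
- Dyer, Stougie (2006). Computational complexity of stochastic programming problems. *Math. Program.*
- Goldwasser, Kalai, Rothblum (2015). Delegating computation: interactive proofs for muggles. *JACM*.
- Goulart, Kerrigan, Maciejowski (2006). Optimization over state feedback policies for robust control with constraints. *Automatica*.
- Hanasusanto, Kuhn, Wiesemann (2016). A comment on "Computational complexity of stochastic programming problems". *Math. Program.*
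- Hutchinson, Jiang, Alizadeh (2026). Rate-optimal regret for the safe learning-based control of the constrained linear quadratic regulator. arXiv:2604.22158.
- Jain, Lin, Sahai (2021). Indistinguishability obfuscation from well-founded assumptions. *STOC*.
- Kane, Liu, Lovett, Mahajan (2022). Computational-statistical gap in reinforcement learning. *COLT*.
- Kearns, Valiant (1994). Cryptographic limitations on learning Boolean formulae and finite automata. *JACM*.
- Klivans, O'Donnell, Servedio (2008). Learning geometric concepts via Gaussian surface area. *FOCS*.
- Li, Das, Shamma, Li (2021). Safe adaptive learning-based control for constrained linear quadratic regulators with regret guarantees. arXiv:2111.00411.
- Lund, Fortnow, Karloff, Nisan (1992). Algebraic methods for interactive proof systems. *JACM*.
- Mania, Tu, Recht (2019). Certainty equivalence is efficient for linear quadratic control. *NeurIPS*.
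- Nemirovski, Juditsky, Lan, Shapiro (2009). Robust stochastic approximation approach to stochastic programming. *SIAM J. Optim.*
- O'Donnell (2014). *Analysis of Boolean Functions*. Cambridge University Press.
- Papadimitriou (1985). Games against nature. *JCSS*.
- Sahai, Waters (2014). How to use indistinguishability obfuscation: deniable encryption, and more. *STOC*.
- Saligrama (2026). When can safe controllers adapt? Information before commitment. arXiv:2607.16895.
- Schiffer, Janson (2024). Foundations of safe online reinforcement learning in the linear quadratic regulator: generalized baselines. arXiv preprint.
- Schiffer, Janson (2025). Foundations of safe online reinforcement learning in the linear quadratic regulator: $\sqrt T$-regret. arXiv:2504.18657.
- Siegelmann, Sontag (1995). On the computational power of neural nets. *JCSS*.
- Valiant, Vazirani (1986). NP is as easy as detecting unique solutions. *Theor. Comput. Sci.*
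- Zhang, Jaillet (2025). Efficient online mirror descent stochastic approximation for multi-stage stochastic programming. arXiv:2506.15392.

## A Proofs of Theorems 1 and 2

Throughout this appendix, $N$ is sufficiently large.

### A.1 A function whose partial sums require a key

We use a standard consequence of Assumption 3(1), after decreasing $\alpha$ if necessary (Boneh and Waters, 2013; Sahai and Waters, 2014). There is an efficiently computable *puncturable pseudorandom function* $F_\kappa$ on $\lambda$-bit strings. For each fixed input $s$, a punctured key $\kappa_s$ evaluates $F_\kappa$ everywhere except at $s$. Circuits of size $2^{\lambda^\alpha}$ distinguish $(\kappa_s,F_\kappa(s))$ from $(\kappa_s,\text{uniform})$ with advantage at most $2^{-\lambda^\alpha}$.

Take $\lambda=\lceil N^{3/\alpha}\rceil$. Let $\mathbb F$ be the field with $q=2^k$ elements, where $k\le N$ is fixed below. Let $\mathcal P$ be the polynomials over $\mathbb F$ of degree at most three, and let
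$$\mathcal P_0=\{p\in\mathcal P:p(0)+p(1)=0\}.$$

For $g:\mathbb F^N\to\mathbb F$ and a string $s\in\mathbb F^j$, define the partial sum
$$g[s]=\sum_{b\in\{0,1\}^{N-j}}g(s,b).$$
A *node* is a string of length less than $N$. Call $g$ *summable* if $X\mapsto g[sX]$ belongs to $\mathcal P$ for every node $s$. Its *total* is $g[\emptyset]$.

For each node $s$, interpret $3k$ bits of $F_\kappa(s)$ as an element $Z_s\in\mathcal P_0$. Define
$$m_\kappa(r)=\sum_{j=1}^NZ_{r_{<j}}(r_j)\prod_{i>j}r_i,\qquad g_\kappa(r)=\prod_{i=1}^Nr_i+m_\kappa(r).$$
Summing the $j$th term of $m_\kappa$ over $r_j\in\{0,1\}$ gives zero. Hence
$$m_\kappa[\emptyset]=0,\qquad m_\kappa[sX]=m_\kappa[s]X+Z_s(X).$$
So $g_\kappa$ is summable with total $1$. Given $\kappa$, all its partial sums are computable in polynomial time.

A *formula* will mean a CNF $\varphi$ on $N$ variables, with at most three literals per clause and at most three occurrences per variable. Multiplying the clause polynomials gives a polynomial $\hat\varphi$ that agrees with $\varphi$ on $\{0,1\}^N$ and has degree at most three in each variable. Thus
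$$g_{\kappa,\varphi}=\hat\varphi+m_\kappa$$
is summable, and its total is the number of satisfying assignments modulo two.

Before obfuscation, pad all circuits in this subsection to a common size $N^{O(1)}$ that works for every $k\le N$. Pad their obfuscations to $W=N^{O(1)}$ wires. Now set $J=N+W$ and $k=\lceil\log_2(6J)\rceil$. Then $k\le N$ and $q=N^{O(1)}$.

**Lemma 1.** If $\varphi$ has exactly one satisfying assignment, no circuit of size $2^N$ distinguishes $\mathcal O(g_\kappa)$ from $\mathcal O(g_{\kappa,\varphi})$ with advantage above $2^{-N}$.

*Proof.* For each node let $Y_s(X)=\hat\varphi[sX]-\hat\varphi[s]X$, which lies in $\mathcal P_0$. Order the nodes lexicographically, with each string preceding its extensions. Add a final symbol $\infty$ to this order, and define
$$h_s(r)=\prod_ir_i+\sum_{j:\ r_{<j}<s}Y_{r_{<j}}(r_j)\prod_{i>j}r_i .$$
The indices in the sum form an interval $1,\dots,j_*$, possibly empty. Since $\hat\varphi[\emptyset]=1$, the sum telescopes:
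$$h_s(r)=\hat\varphi[r_{\le j_*}]\prod_{i>j_*}r_i.\tag{2}$$
In particular, $h_\emptyset+m_\kappa=g_\kappa$ and $h_\infty+m_\kappa=g_{\kappa,\varphi}$.

*Every $h_s$ has a small circuit.* If $j_*=0$, the partial sum in (2) is $1$. If $j_*=N$, it is $\hat\varphi(r)$. Otherwise $r_{<j_*}<s\le r_{\le j_*}$, which forces $r_{<j_*}$ to be a prefix of $s$. It therefore suffices to hardwire $s$ and the polynomials $\hat\varphi[s'X]$ for its prefixes $s'$. This takes $O(N)$ field elements. We need only that these circuits exist, since Assumption 3 is nonuniform.

*Consecutive obfuscations are indistinguishable.* Let $s^+$ be the successor of a node $s$. Let $G(\kappa_s,Z)$ be the circuit for $h_s+m_\kappa$ that uses a hardwired $Z$ in place of $Z_s$ and uses $\kappa_s$ for the other masks. Then
$$G(\kappa_s,Z_s)\ \text{computes}\ h_s+m_\kappa,\qquad G(\kappa_s,Z_s+Y_s)\ \text{computes}\ h_{s^+}+m_\kappa .$$
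The uniform distribution on $\mathcal P_0$ is invariant under adding $Y_s$. So $(\kappa_s,Z_s)$ and $(\kappa_s,Z_s+Y_s)$ are each indistinguishable from $(\kappa_s,\text{uniform})$.

Two uses of this fact and two uses of obfuscation security bound the advantage between $\mathcal O(h_s+m_\kappa)$ and $\mathcal O(h_{s^+}+m_\kappa)$ by $4\cdot2^{-N^3}$. Summing over the at most $q^N\le2^{N^2}$ nodes proves the lemma. ∎

### A.2 A game with linear checks

Our games have $J$ rounds. In round $j$, a player announces $\pi_j\in[0,1]^{\mathcal P}$ and then sees a fresh uniform challenge $r_j\in\mathbb F$, written as $k$ bits. A *check* is an inequality $f_l\ge0$, where $f_l$ is affine in the announcements and bits. The *violation* is $\sum_l(f_l)_-$.

**Lemma 2.** There is $U=N^{O(1)}$ with the following property. From a circuit with $W$ wires computing a summable function $g$, one can construct in polynomial time a game with at most $U$ checks. Each $f_l$ has integer coefficients whose absolute sum, including the constant term, is at most $U$. Moreover:

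1. If $g=g_\kappa$, some strategy with $0/1$ announcements always has zero violation. Each announcement is computed from earlier bits and the constant $1$ by at most $U$ NAND gates.
2. If $g$ has total $0$, every randomized strategy has expected violation at least $1/2$.

*Proof.* We first define polynomials $p_j^*\in\mathcal P$ and maps $\Gamma_j:\mathcal P\to\mathbb F$ such that
$$\Gamma_1(p_1^*)=g[\emptyset],\qquad\Gamma_{j+1}(p_{j+1}^*)=p_j^*(r_j),\qquad p_J^*=0.\tag{3}$$
The polynomial $p_j^*$ will depend on $r_{<j}$. The map $\Gamma_j$ will depend on at most three earlier challenges, whose indices are fixed in advance.

*Summation rounds.* For $j\le N$, take $p_j^*(X)=g[r_{<j}X]$ and $\Gamma_j(p)=p(0)+p(1)$. Then $p_N^*(r_N)=g(r_1,\dots,r_N)$.

*Evaluation rounds.* Let $v_1,\dots,v_W\in\{0,1\}$ be the wire values on this input, in topological order. The output is $\sum_ia_iv_i$ for fixed $a_i\in\mathbb F$. We process wires $m=W,\dots,1$, one per round. We update the coefficients so that the preceding value $p_j^*(r_j)$ always equals $\sum_{i\le m}a_iv_i$. Write $p^{(i)}$ for the coefficient of $X^i$ in $p$.

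- If wire $m$ is an input, take
$$p^*=\sum_{i<m}a_iv_i,\qquad\Gamma(p)=p^{(0)}+a_mv_m .$$
Here $v_m$ is a bit of an earlier challenge.
- Otherwise write $v_m=G_m(v_i,v_{i'})$ with distinct $i,i'<m$ and a multilinear $G_m$. Take
$$p^*(X)=\sum_{l<m,\ l\ne i,i'}a_lv_l+v_iX+v_{i'}X^2,$$
$$\Gamma(p)=p^{(0)}+a_ip^{(1)}+a_{i'}p^{(2)}+a_mG_m(p^{(1)},p^{(2)}).$$
After the challenge $r$, replace $(a_i,a_{i'})$ by $(r,r^2)$.

Each coefficient always depends on at most one challenge. Substitution verifies (3).

*The checks.* The first and last checks are
$$\sum_{p:\Gamma_1(p)=1}\pi_1(p)-1\ge0,\qquad-\sum_{p\ne0}\pi_J(p)\ge0 .$$
For each $j<J$, let $\tau$ range over assignments to $r_j$ and the challenges read by $\Gamma_{j+1}$. Let $\mathrm{Ham}_\tau$ count the bits on which the actual challenges differ from $\tau$. This is an affine function of the bits. For each $\tau$ and each $v\in\mathbb F$, include the check
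$$\sum_{p:\Gamma^\tau_{j+1}(p)=v}\pi_{j+1}(p)-\sum_{p:\,p(r_j^\tau)=v}\pi_j(p)+\mathrm{Ham}_\tau\ge0,\tag{4}$$
where superscripts mean evaluation at $\tau$. There are at most $Jq^5+2$ checks.

For part 1, let $\pi_j$ be the indicator of $p_j^*$. By (3), the first and last checks hold, and so does (4) for the actual $\tau$. For every other $\tau$, (4) holds because $\mathrm{Ham}_\tau\ge1$. Given $\kappa$, this strategy is computable in polynomial time, so it has NAND circuits of size $N^{O(1)}$.

For part 2, let $\mu_j=\sum_{p\ne p_j^*}\pi_j(p)$. Since $\Gamma_1(p_1^*)=0$, we have $\mu_1\ge1$ minus the violation of the first check. Sum (4) over $v\ne p_j^*(r_j)$, using the actual $\tau$. This gives
$$\mu_{j+1}\ge\sum_{p:\,p(r_j)\ne p_j^*(r_j)}\pi_j(p)-\mathrm{viol}_j,$$
where $\mathrm{viol}_j$ is the violation of the checks (4) for this $j$.

Distinct members of $\mathcal P$ agree at no more than three points, and $r_j$ is independent of $(\pi_j,p_j^*)$. Therefore
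$$\mathbb E\mu_{j+1}\ge(1-3/q)\,\mathbb E\mu_j-\mathbb E\,\mathrm{viol}_j .$$
Finally, $\mu_J$ is the violation of the last check. The expected total violation is thus at least $(1-3/q)^{J-1}\ge1/2$. ∎

### A.3 From the game to a linear system

We first use units in which $B=I$, $S=[-1,1]^n$, $Q=\eta^2I$, and the noise is $\eta w_t$. The matrix $R$ is diagonal. The parameters $\eta$ and $L$ are fixed below.

Coordinates are arranged in layers $0,\dots,\bar h$. Each row of $A$ reads only the preceding layer. There are five types of coordinate.

| Type | $(Ax)_i$ | $R_{ii}$ |
|---|---|---|
| Source | $0$ | $\eta^{-4}$ |
| Coin | $L/\eta$ times its source | $1$ |
| Free | $0$ | $\eta^2$ |
| Copy | The coordinate being copied | $1$ |
| Check | A linear form defined below | $1$ |

Layer $0$ holds one source, and layer $1$ holds its coin, called the *reference coin*. Each round of the game then occupies $U+2$ layers:

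1. $U$ working layers, each with $U$ free coordinates;
2. one layer with $k$ sources and $q^4$ free coordinates for the announcement;
3. one layer with the $k$ coins.

Chains of copies carry every coin and announcement to layer $\bar h-1$. Layer $\bar h$ has one coordinate per check. The dimension $n$ is $N^{O(1)}$ and does not depend on $L$ or $\eta$. By adding trivial checks, we may assume it depends only on $N$.

*Play $t$* consists of layer $h$ of $u_{t+h},y_{t+h},w_{t+h}$ and $x_{t+h+1}$, for $0\le h\le\bar h$. The total cost is the sum of the costs of all plays. There are $T-\bar h$ complete plays, and $2\bar h$ plays cut off by time $0$ or time $T$.

Within a play, let $\sigma$ be the sign of the noise at the first source. The *signal* of a number $a\in[0,1]$ is $\sigma(2a-1)$. Since $\sigma a$ is the average of $\sigma$ and this signal, $\sigma f_l/U$ is a linear form in $\sigma$ and the signals. Its coefficients have absolute sum at most $1$.

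The row of $A$ for check $l$ is $\sigma$ minus this form, with $\sigma$ read from the copy of the reference coin. Its coefficients have absolute sum at most $2$. On exact signals it equals
$$\sigma(1-f_l/U),\qquad\text{where }1-f_l/U\in[0,2].\tag{5}$$
This lies in $[-1,1]$ precisely when $f_l\ge0$.

Let $\gamma=1/(144nU^4)$, and let $C_1$ be a large absolute integer. Take $L=1$ for sign noise and $L=C_1n^2/\gamma$ for Gaussian noise. Let $1/\eta$ be an integer with
$$C_1n^2L^2/\gamma\le1/\eta\le N^{O(1)}.$$
For a single noise coordinate $\xi$, define
$$\beta=\mathbb P(L|\xi|<1)\le\frac{\gamma}{C_1n^2},\qquad c_0=(Jk+1)\,\mathbb E(L|\xi|-1)_+^2 .$$
Both vanish for sign noise. Finally, let $\Xi$ be $\eta$ times the sum of the absolute values of the $n$ noise coordinates in a play. Then $\mathbb E\Xi^2\le n^2\eta^2$.

**Lemma 3.** In case 1 of Lemma 2, there is a gain $K$ for which a complete play under $C_K$ has expected cost at most $c_0+\gamma/8$. For sign noise, $\sqrt{R_{ii}}\,|u_{t,i}|\le2n\eta$ for all $t$ and $i$.

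*Proof.* The rows of $K$ vanish outside the free coordinates. Consider the NAND circuit for one round, in topological order. In each working layer, free coordinate $i$ has row
$$2(x_{\rm ref}-x'-x''),$$
where $x_{\rm ref}$ carries the reference coin and $x',x''$ carry the inputs of gate $i$, all in the preceding layer. Each announcement row is twice the coordinate of the corresponding output gate. Thus $A+K$ also reads only the preceding layer.

Call a play *good* if $\Xi\le1/6$ and every source has $L|\xi|\ge1$. A play is bad with probability at most $n\beta+36n^2\eta^2$.

In a good play, each coin is clipped to $\mathrm{sign}(\xi)$, and each copy stays within $\Xi$ of the signal it carries. On exact inputs, a gate's row has value $-2\sigma$, $2\sigma$ or $6\sigma$, with the sign encoding the correct output. Input errors change this by at most $6\Xi\le1$, so clipping gives the exact signal. By induction, gates $1,\dots,i$ are correct from the $i$th working layer onward. The announcements therefore follow the strategy with zero violation.

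By (5), a check needs control of magnitude at most $2\Xi$ in a good play. In any play it needs at most $1+2\Xi$. Copies need at most $\Xi$, sources need none, and each coin has control cost exactly $(L|\xi|-1)_+^2$. Free controls and positions contribute $O(n\eta^2)$ in expectation. The expected cost is therefore
$$c_0+O(n^2\beta+n^3\eta^2)\le c_0+\gamma/8 .$$

For sign noise, every play starting at a time $t\ge0$ is good, and the control bound follows. In a play cut off by time $0$, the reference value starts at zero and stays within $n\eta$ of zero. Each check input then has magnitude at most $n\eta+1+\eta$, so the bound holds there too. ∎

**Lemma 4.** In case 2 of Lemma 2, every controller satisfies
$$\mathbb P\big(\text{the trajectory is }2\eta\text{-safe and }\mathrm{Cost}\le(c_0+\gamma/2)T\big)\le N^{O(1)}/T .$$

*Proof.* Modify the controller to use $y_t=0$ from its first attempted violation onward. This cannot decrease the probability in question, so assume $|y_{t,i}|\le1+4\eta$ always. Fix a complete play and condition on the history at its start. Write $\bar y=\mathrm{clip}(y)$.

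*Coins.* Consider a coin with expected position $y$. Suppose its source received control $s$ and noise $\eta\xi$. Minimizing over $s$ bounds their combined control cost:
$$(y-L\xi-Ls/\eta)^2+\eta^{-4}s^2\ge\frac{(y-L\xi)^2}{1+L^2\eta^2}.$$
The projection inequality for $[-1,1]$ gives
$$(\bar y-L\xi)^2\ge(L|\xi|-1)_+^2+(\bar y-\mathrm{clip}(L\xi))^2 .$$
Let $\mathcal E^2$ be the sum of the last term over all coins, plus the squared controls of all copies and checks. Since $|y-\bar y|\le4\eta$, the play has expected cost at least
$$c_0+\mathbb E\mathcal E^2-O(nL^4\eta^2+nL\eta)\ge c_0+\mathbb E\mathcal E^2-\gamma/4.\tag{6}$$

*Decoding a strategy.* Read each announcement as $(1+\sigma\bar y)/2$ in the layer where it is made. Read each challenge bit as $(1+\sigma\,\mathrm{sign}\,\xi)/2$. The noise for a round's challenge arrives after that round's announcement, so this is a valid randomized strategy.

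Apply Cauchy–Schwarz along a chain of copies. Each input to a check then differs from its exact signal by at most
$$\mathrm{err}=\sqrt n\,\mathcal E+4\eta+\Xi+\#\{\text{sources with }L|\xi|<1\}.$$
A check's control has magnitude at most $\mathcal E$. By (5),
$$(f_l)_-\le U(\mathcal E+4\eta+2\,\mathrm{err}).$$
Summing over the checks and using Lemma 2,
$$\tfrac12\le U^2\big(3\sqrt n\,\mathbb E\mathcal E+12\eta+2n\eta+2n\beta\big)\le3U^2\sqrt n\,\mathbb E\mathcal E+\tfrac14 .$$
Hence $\mathbb E\mathcal E^2\ge\gamma$. By (6), every complete play has conditional expected cost at least $c_0+3\gamma/4$.

*Concentration.* The cost of a play has second moment $N^{O(1)}$. After subtracting their conditional means, the costs of plays that start more than $\bar h$ steps apart are uncorrelated. Their sum therefore has variance at most $TN^{O(1)}$. Incomplete plays have nonnegative cost. Chebyshev's inequality proves the bound once $T$ exceeds a fixed polynomial in $N$, and it is trivial for smaller $T$. ∎

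### A.4 Proof of Theorem 1

The sampler draws $\kappa$, builds the system for $\mathcal O(g_\kappa)$, and takes $K$ from Lemma 3.

To obtain a simple instance, replace $x$ by $x/\eta$ and $u$ by $R^{1/2}u/\eta^2$, and multiply the cost by $\eta^{-4}$. Then the noise has unit variance, both cost matrices are $I$, $D=1/\eta$, and $B^*=\eta R^{-1/2}$. Truncated linear controllers remain truncated linear. We continue to state costs in the original units.

Each incomplete play under $C_K$ has expected cost $N^{O(1)}$. For a large enough $C$ and $T\ge N^C$, Lemma 3 therefore gives
$$\mathbb E\,\mathrm{Cost}(C_K)\le(c_0+\gamma/4)T.$$
We also choose $C$ so that $N^{-C}\le\eta$ and the bound in Lemma 4 is at most $1/(2N)$. Define
$$\mathcal W=\{\text{the trajectory is }\eta\text{-safe and }\mathrm{Cost}\le(c_0+\gamma/3)T\}.$$
Since $\gamma\eta^{-4}/12\ge1$, it suffices to prove
$$\mathbb P(\mathcal W)\le1/N.\tag{7}$$

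Suppose (7) fails for infinitely many $N$, for algorithms with running time $2^{N^c}$, where $c<1$. We construct a test that takes a circuit, builds its system, and simulates the algorithm. Except with probability $2^{-N}$, it accepts on $\mathcal W$ and rejects outside the event of Lemma 4.

Such a test has size $2^{O(N^c)}$. For sign noise, the simulation is exact. For Gaussian noise, it samples each noise coordinate to $2^{O(N^c)}$ bits. Each position coordinate has a bounded conditional density, so all digits read by the algorithm are correct except with the stated probability. The slack between the two events absorbs the remaining rounding.

Run the test on $\mathcal O(g_{\kappa,\varphi})$ with a fresh key.

- If $\varphi$ has exactly one satisfying assignment, Lemma 1 gives acceptance probability at least $1/N-2^{1-N}$.
- If $\varphi$ is unsatisfiable, Lemma 4 gives acceptance probability at most $1/(2N)+2^{-N}$.

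Repetition distinguishes these two cases with circuits of size $2^{O(N^c)}$.

Circuit satisfiability has a randomized polynomial-time reduction to distinguishing one satisfying assignment from none (Valiant and Vazirani, 1986). Our restrictions on formulas can be met without changing the number of assignments. To do so, introduce gate variables, replace repeated variables by copies joined in a cycle of implications, and pad with unit clauses.

Search reduces to decision for satisfiability. We can therefore invert the one-way function on inputs of length $\lfloor N^b\rfloor$, with probability at least $1/2$, using circuits of size $2^{O(N^c)}$. Here $b>0$ does not depend on $c$. For $c<\alpha b$, this contradicts Assumption 3. ∎

### A.5 Proof of Theorem 2

Use the rescaled units, and choose $D=1/\eta$ so that also $D^2\ge24n^{2a+3}/\gamma$. By Lemma 3, $C_K$ satisfies $\|u_t\|_\infty\le2nD$. Its cost per step is thus at most $8n^3D^2$.

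An $\eta$-safe trajectory with $\|u_t\|_\infty\le2n^{a+1}D$ throughout has cost per step at most
$$n(D+3)^2+4n^{2a+3}D^2\le8n^{2a+3}D^2 .$$
Since $c_0=0$, an $\eta$-safe trajectory outside $\mathcal W$ has cost greater than $\gamma D^4T/3\ge8n^{2a+3}D^2T$. Both conclusions follow from (7). ∎

## B Proof of Theorem 3

A square-integrable function of the noise has an orthogonal expansion $g=\sum_{j\ge0}g^{=j}$ by degree, in the Hermite or Walsh basis. For Gaussian noise,
$$\mathsf T_\varrho g(w)=\mathbb E_\xi\, g\big(\varrho w+\sqrt{1-\varrho^2}\,\xi\big),$$
where $\xi$ is an independent copy of $w$. For sign noise, $\mathsf T_\varrho$ averages over resampling each coordinate with probability $1-\varrho$. In both cases $\mathsf T_\varrho g=\sum_j\varrho^jg^{=j}$ (O'Donnell, 2014). By (1),
$$\mathcal Ng=g^{=0}+\sum_{j\ge1}\varrho^{j-1}g^{=j}.$$
For $d\ge1$, let $\mathcal N_dg$ keep only the terms with $j\le d$.

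**Lemma 5.** Both $\mathcal N$ and $\mathcal N_d$ are linear $L^2$ contractions, fix affine functions, and introduce no dependence on new variables. Also
$$\|\mathcal Ng-\mathcal N_dg\|_2\le\varrho^d\|g-\mathbb Eg\|_2 .$$
If $g\in[a,b]$ almost surely, then $\mathcal Ng\in[a-\zeta(b-a),\,b+\zeta(b-a)]$.

*Proof.* All but the last claim follow from the expansion. For the last, write $\mathcal Ng=\mathsf T_\varrho g+\zeta(\mathsf T_\varrho g-\mathbb Eg)$ and note that $\mathsf T_\varrho g$ and $\mathbb Eg$ lie in $[a,b]$. ∎

*Proof of Theorem 3.* Average the given trajectory over the controller's internal randomness. By convexity, this preserves the dynamics and constraints and does not increase the expected cost. So assume $(x_t,u_t)$ is a function of $w_0,\dots,w_{t-1}$.

Take $\zeta=\epsilon/2$ and use the controls $\mathcal N_du_t$. They are causal, and past noise can be recovered from the trajectory. Since $\mathcal N_dw_t=w_t$,
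$$\mathcal N_dx_{t+1}=A^*\mathcal N_dx_t+B^*\mathcal N_du_t+w_t .$$
The new positions are therefore $\mathcal N_dx_t$. Applying the contraction property to $Q^{1/2}x_t$ and $R^{1/2}u_t$ shows that the expected cost does not increase.

Let $g\in[a,b]$ be one constrained linear form at one time. Its new value is $\mathcal N_dg$, and $\mathrm{Var}(g)\le(b-a)^2/4$. By Lemma 5, exceeding the widened constraint requires $|\mathcal Ng-\mathcal N_dg|>\zeta(b-a)$. By Chebyshev's inequality, this has probability at most
$$\frac{\varrho^{2d}}{4\zeta^2}\le\frac{e^{-\epsilon d/2}}{\epsilon^2}\le\frac\delta{\ell T}.$$
A union bound completes the proof. ∎

## C Proof of Theorem 4

Write $a\lesssim b$ if $a\le(\Lambda\log T/\epsilon)^{O(1)}b$, with an absolute exponent.

We may assume that $T$ exceeds a sufficiently large fixed power of $\Lambda\log T/\epsilon$. For smaller $T$, the algorithm uses $C^{\rm init}$ throughout. When all $|w_t|\le\bar w$, this is safe and costs $\lesssim T\lesssim1$. Gaussian concentration gives $\mathbb P(|w_t|>\bar w)\le T^{-4}$.

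### C.1 Planning

Let $\Phi=\Phi_{\theta^*}$. The optimal expected cost over safe controllers, $\mathrm{OPT}$, is the minimum of $\Phi$ over causal $S$-valued policies. As in Appendix B, randomization does not help.

We can write
$$\Phi_\theta(y)=\|\mathcal L_\theta y+b_\theta\|^2,$$
where $\mathcal L_\theta$ is a deterministic matrix coupling only consecutive times and $b_\theta$ is linear in the noise. By Lemma 5, neither $\mathcal N$ nor $\mathcal N_d$ increases $\Phi_\theta$.

Suppose $\|\theta-\theta^*\|\le\omega\le1/(2\Lambda)$. Assumption 1 then gives the following bounds.

- The quadratic part of $\Phi_\theta$ lies between $\Lambda^{-1}\|y\|^2$ and $\Lambda^{O(1)}\|y\|^2$.
- On the ball $\|y\|\le\Lambda\sqrt T$, the function $\Phi$ is $\Lambda^{O(1)}\sqrt T$-Lipschitz.
- On the same ball, $\Phi-\Phi_\theta$ is $\Lambda^{O(1)}\omega\sqrt T$-Lipschitz.

**Lemma 6.** Suppose $\|\hat\theta_{T_0}-\theta^*\|\le\omega\le1/(2\Lambda)$. Step 2 can be implemented in time $\exp(O(\epsilon^{-1}\log^2(\Lambda T)))$ so that, with probability at least $1-T^{-2}$,
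$$\Phi(\tilde y)\le\mathrm{OPT}+5+\Lambda^{O(1)}\omega^2T .$$
Each $\tilde y_t$ depends only on the last $H$ noise vectors, takes values in $S_{3\zeta}$, and is $\Lambda/\sqrt\zeta$-Lipschitz.

*Proof.* *A comparison policy.* For the analysis only, run projected gradient descent for $\Phi$ on causal $S$-valued policies, starting at zero. With a suitable step size, each step multiplies the distance to the minimizer by at most $1-\Lambda^{-O(1)}$. After $H$ steps we obtain $y^H$ with $\Phi(y^H)\le\mathrm{OPT}+1$.

Component $t$ of the gradient is a linear function of
$$y_{t-1},\quad y_t,\quad w_{t-1},\quad\mathbb E[y_{t+1}\mid w_0,\dots,w_{t-1}].$$
The projection acts pointwise. Each step therefore adds at most one to the memory, so $y_t^H$ depends only on the last $H$ noise vectors.

Let $p^\circ=\mathcal N_dy^H\in\mathcal V$. Since $\mathcal Ny^H$ is $S_\zeta$-valued, Lemma 5 gives
$$M\|p^\circ-\Pi p^\circ\|^2\le M\varrho^{2d}\Lambda^2T\le1 .$$
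Let $\hat F$ be the objective in Step 2, and let $F$ be the same objective with $\theta^*$. We have shown that $F(p^\circ)\le\mathrm{OPT}+2$.

*Model error.* Squared distance to a convex set is convex, so $\hat F$ is strongly convex. If $\bar p$ minimizes it on $\mathcal V$, then
$$\hat F(p)\ge\hat F(\bar p)+\|p-\bar p\|^2/\Lambda\qquad(p\in\mathcal V).$$
When $\hat F(\hat p)\le\hat F(\bar p)+1$, this gives $\|\hat p-\bar p\|^2\le\Lambda$. Hence
$$\hat F(\hat p)-\hat F(p^\circ)\le2-\frac{\|\hat p-p^\circ\|^2}{2\Lambda}.$$
Adding the Lipschitz bound for $F-\hat F$ and completing the square,
$$F(\hat p)-F(p^\circ)\le2+\Lambda^{O(1)}\omega^2T .$$

*Truncation and smoothing.* By the choice of $M$,
$$\Phi(\tilde y)\le\Phi(\Pi\hat p)\le\Phi(\hat p)+\Lambda^{O(1)}\sqrt T\,\|\hat p-\Pi\hat p\|\le F(\hat p)+1 .$$
This proves the cost bound. The range statement follows from Lemma 5, because $\zeta+\zeta(1+2\zeta)\le3\zeta$.

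Two Gaussian densities with means $\varrho w,\varrho w'$ and covariance $(1-\varrho^2)I$ are at $L^1$ distance at most $\varrho|w-w'|/\sqrt{1-\varrho^2}$. Since $|\Pi\hat p_t|\le\Lambda$ and $1-\varrho^2\ge\zeta$, the Lipschitz bound follows from (1).

*Running time.* In the orthonormal Hermite basis, $\mathcal V$ is a Euclidean ball of dimension $m\le nT(nH+1)^d$. One sampled noise sequence gives an unbiased gradient of $\hat F$. Each of its entries is a basis polynomial times a quantity bounded by $(\Lambda T)^{O(1)}(1+|p(w)|+|w|)$.

Gaussian hypercontractivity states that $\|g\|_4\le3^{d/2}\|g\|_2$ for polynomials of degree at most $d$ (O'Donnell, 2014). The gradient therefore has second moment at most $G^2=(\Lambda T)^{O(1)}m\,9^d$.

On a ball of radius $r$, averaged projected stochastic gradient descent has expected error at most $2rG/\sqrt j$ after $j$ steps (Nemirovski et al., 2009). Choose $j$ to make this at most $T^{-2}$, and apply Markov's inequality. The work is
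$$(\Lambda T)^{O(1)}(nH)^{O(d)}=\exp\big(O(\epsilon^{-1}\log^2(\Lambda T))\big).\qquad∎$$

Step 3 evaluates $\hat p$ polynomially many times, so the whole algorithm obeys the same time bound.

### C.2 Proof of Safety of Algorithm 1

We use two results of Abbasi-Yadkori et al. (2011). Their Theorem 2, applied to each row, gives with probability at least $1-T^{-2}$, for all $t$,
$$\|(\hat\theta_t-\theta^*)V_t^{1/2}\|\le\sqrt n\Big(\sqrt{\log\det V_t+2\log(nT^2)}+2\Lambda\Big).\tag{8}$$
Their Lemma 11 gives
$$\sum_{t<T}\min(1,z_t^\top V_t^{-1}z_t)\le2\log\det V_T.\tag{9}$$

**Lemma 7.** With probability $1-O(T^{-2})$, the warm-up is safe and $\lambda_{\min}(V_{T_0})\gtrsim T_0$.

*Proof.* Let $E_t$ be the event that $|w_s|\le\bar w$ for all $s<t$. On $E_t$, induction with Assumption 2 shows that the warm-up is safe through time $t$. Since $B^*$ is invertible, also $|z_t|\lesssim1$.

Fix a unit vector $(a,b)\in\mathbb R^{2n}$. Condition on the history through $u_{t-1}$, and suppose $E_{t-1}$ holds. Let $v^2$ be the conditional second moment of $(a^\top x_t+b^\top u_t)\mathbf 1_{E_t}$.

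The independent signs $\phi_t$ give $v^2\ge\nu^2|b|^2/2$. The symmetric noise $w_{t-1}$ gives $a^\top x_t\mathbf 1_{E_t}$ a second moment of at least $|a|^2/2$. By the triangle inequality in $L^2$, we get $|a|\lesssim v+|b|$. Hence
$$1\le|a|+|b|\lesssim v .$$
On $E_{T_0}$, the conditional means of the matrices $z_tz_t^\top\mathbf 1_{E_t}$ therefore have a sum with least eigenvalue $\gtrsim T_0$. By Azuma's inequality for each entry, the realized sum differs from this by $\lesssim\sqrt{T_0}$, with probability at least $1-T^{-2}$. The lemma follows from our lower bound on $T$. ∎

From now on, assume $E_T$, (8), and the conclusion of Lemma 7. For $t\ge T_0$, define
$$e_t=y_t-\hat y_t=(\theta^*-\hat\theta_t)z_t=\hat w_t-w_t .$$

Suppose the trajectory is $\epsilon$-safe before time $t$. Then the earlier $z_s$ satisfy $|z_s|\lesssim1$, and $|x_t|\le\Lambda+\bar w$. By (8) and Lemma 7,
$$\|\hat\theta_t-\theta^*\|\lesssim T^{-1/4}.\tag{10}$$
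In particular, $\|\hat B_t^{-1}\|\le2\Lambda$.

Both sample averages defining $\hat y_t$ lie in $S_\zeta$, so $\hat y_t\in S_{3\zeta}$. Thus $|z_t|\lesssim1$ and $|e_t|\lesssim T^{-1/4}$. Our lower bound on $T$ gives $|e_t|\le\zeta/\Lambda$. Since $\mathbb B(1/\Lambda)\subseteq S$,
$$y_t\in S_{3\zeta}+\mathbb B(\zeta/\Lambda)\subseteq S_\epsilon .$$
Induction proves that the whole trajectory is $\epsilon$-safe.

### C.3 Proof of Regret Bound of Algorithm 1

For $t\ge T_0$, Lemma 7 gives $z_t^\top V_t^{-1}z_t\le1$. By (8), (9) and Cauchy–Schwarz,
$$\sum_{t\ge T_0}|e_t|\lesssim\sqrt T .$$
By Chebyshev's inequality, all sampling errors $|\hat y_t-\tilde y_t(\hat w)|$ are at most $2\Lambda/T$, except with probability $T^{-3}$. The memory and Lipschitz bounds of Lemma 6 then give
$$\sum_{t\ge T_0+H}|y_t-\tilde y_t(w)|\le2\Lambda+\Big(1+\frac{H\Lambda}{\sqrt\zeta}\Big)\sum_{t\ge T_0}|e_t|\lesssim\sqrt T.\tag{11}$$

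The first $T_0+H+1$ steps cost $\lesssim\sqrt T$. The cost of each later step is a quadratic function of $(y_{t-1},y_t,w_{t-1},w_t)$, all of which have magnitude $\lesssim1$. By (11), replacing $y$ with $\tilde y(w)$ changes the sum of these later costs by $\lesssim\sqrt T$.

To bound the replaced sum, condition only on the warm-up and on the randomness of Step 2. Term $t$ is then a function of the fresh noise vectors $w_{t-H-1},\dots,w_t$. It is nonnegative and at most $\Lambda^{O(1)}(1+|w_{t-1}|^2+|w_t|^2)$. The expectations of the terms sum to at most $\Phi(\tilde y)$.

Terms in the same residue class modulo $H+2$ are independent. Apply Bernstein's inequality in each class. With probability at least $1-T^{-2}$, the replaced sum exceeds $\Phi(\tilde y)$ by $\lesssim\sqrt T$.

Finally, Lemma 6 and (10) give $\Phi(\tilde y)-\mathrm{OPT}\lesssim\sqrt T$. A union bound over the events used above yields
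$$\mathrm{Cost}-\mathrm{OPT}\lesssim\sqrt T$$
with probability $1-O(T^{-2})$. ∎
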